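# Minimizing Re-identification Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial-information model of Carey et al., two sites draw independent samples of a user's representation and try to link them. Nothing that a single site observes depends on this independence. We ask how far the risk can be lowered by correlating the samples while leaving every site's view unchanged, and we determine the answer. For $e^{\theta r}$ users observed over $r$ epochs, the optimal risk converges to a step function of $\theta$ whose values are given by Turán's theorem. With many sites, every nonzero value is the reciprocal of an integer. The result covers the random-user and matching settings and allows dependence between epochs. For the Topics API with uniformly random interests we compute every step. There, independent sampling lets the risk tend to one, whereas a simple coupling keeps it within $1/n$ of $1/5$ forever, and $1/5$ is optimal. Over a short horizon and with a large taxonomy, the optimal design is an error-correcting code.

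## 1 Introduction

Personalization services often describe a user by a random sample from an interest profile. Each sample says little, but samples accumulate. Two sites that collect them for long enough can compare their records and recognize their common visitors.

Carey et al. [1] introduced a framework for measuring this risk. Each user has a row of a random representation matrix $\mathbf P$. In their partial-information setting, the attacker holds one labeled sample from every row and must identify the author of a second sample. Their main application is the Topics API, where they find that the risk grows with the number of weeks observed.

**Choosing the coupling.** The matrix $\mathbf P$ fixes the joint law of a user's profile and any one site's record, and hence the utility of that record. It leaves open the joint law of the records of different sites. The Topics API and [1] take these records to be independent given $\mathbf P$. However, one browser produces all of them, so it could use any coupling. We ask:

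*What is the least re-identification risk among all systems that look identical to every single site?*

Negative correlation seems to offer little, since many variables cannot all be strongly anticorrelated. The browser can nevertheless choose which pairs of sites bear the unavoidable correlation. It can generate a few nearly independent records, which we call *slots*, and secretly assign each site to one slot for the whole period. Sites in the same slot can link the user and the others cannot. We prove that this design is asymptotically optimal.

**Applications.** Take the Topics parameters of [1], with top sets that are uniform and independent across weeks, and $10^7$ users. After two years, independent sampling allows accuracy above 98%. With five slots, the accuracy of every attacker is at most $20\%+10^{-7}$ at all times, and no coupling has a smaller limit than 20%.

### 1.1 Main contributions

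- We determine the optimal limiting risk for every totally ergodic prior and every number of sites, in both attack settings (Theorem 1).
- We obtain the same staircase for systems that must run online, and for systems that only have to meet a utility target (Theorems 2 and 3).
- We show that independent sampling can be suboptimal even when the risk must vanish and there are infinitely many sites. The loss in the number of safe epochs is an unbounded factor (Proposition 1).
- For the Topics API we compute the thresholds, the optimal risk against coalitions, and the optimal risk over a fixed horizon (Theorems 4–6).

## 2 Related Work

**The Topics API.** Besides [1], the risk of the API has been studied by Jha et al. [2], Beugin and McDaniel [3], and Alvim et al. [4]. These works analyze the specified sampling rule. We know of no earlier work that optimizes the dependence between sites.

**Database alignment.** For a given joint law of two records with independent coordinates, identification becomes possible when their mutual information exceeds $\log n$ [5, 6]. Cullina et al. [7] treat exact alignment, and Wang and Hu [8] give sharp thresholds for several views. These results describe a fixed system. We minimize over all systems, including those with arbitrary memory. The optimal system is a mixture, and its accuracy has limits strictly between zero and one.

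**Independent informative signals.** The closest idea is the *private private information* of He, Sandomirskiy and Tamuz [9], who study how informative mutually independent signals about one state can be. Our slots at rate zero are pairwise independent signals of this kind. Our lower bound shows that the largest possible number of them determines the least long-run risk.

**Techniques.** Our attack is a universal decoder based on empirical entropy [10]. Deriving probability inequalities from Turán's theorem goes back to Katona [11]. Wang et al. [12] bound the size of codes by asking which pairwise joint types many words can have, which is the same kind of obstruction that we use. Reusing noise to limit long-term leakage appears in RAPPOR [13].

## 3 Model

We use the partial-information setting of [1] with the dependence between sites left free. Logarithms are natural.

**Representations.** Let $\mathcal T$ be a finite set of topics and $\mathcal R$ a finite set of distributions on $\mathcal T$. In epoch $s$, user $i\in[n]$ has a row $X_i^s\in\mathcal R$. Over $r$ epochs,
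$$\mathbf P[i,o]=\prod_{s=1}^r X_i^s(o^s),\qquad o\in\mathcal T^r .$$
The users' row sequences are independent copies of a stationary process $X$. We assume that $X$ is *totally ergodic*: for every $\ell$, its consecutive disjoint blocks of length $\ell$ form an ergodic process. Examples are independent epochs, as assumed in [1], and irreducible aperiodic Markov chains.

Write
$$\nu_\ell(x,y)=\mathbb P(X^{1:\ell}=x)\prod_{s=1}^{\ell}x^s(y^s)$$
for the joint law of the rows and one site's record. Let $\mu_\ell$ be its second marginal, and let $h=\lim_\ell H(\mu_\ell)/\ell$.

**Definition 1.** An *$L$-coupling of length $\ell$* is a law of $(X^{1:\ell},Y_1,\dots,Y_L)$ under which every pair $(X^{1:\ell},Y_a)$ has law $\nu_\ell$. An *implementation for $J$ sites* is a $J$-coupling of length $r$, run independently by each user, in which site $a$ receives $Y_a$. We allow $2\le J\le\infty$.

**Attack model.** Two distinct sites $a,b$ collude. They know the prior and the implementation, but not the users' random choices. The attacker holds the labeled records $W_1,\dots,W_n$ of site $a$.

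In the *random-user* setting, the attacker receives the record $O$ of a uniformly random user at site $b$ and guesses that user. In the *matching* setting, the attacker receives all records of site $b$ in uniformly random order and guesses a user for each. The guesses need not be distinct.

**Success metrics.** Let $\mathrm{Acc}_R(a,b)$ and $\mathrm{Acc}_M(a,b)$ be the largest expected fractions of correct guesses in the two settings. Define
$$\mathrm{Risk}_R=\inf_{\text{implementations}}\ \sup_{a\ne b}\mathrm{Acc}_R(a,b),$$
and define $\mathrm{Risk}_M$ likewise. A random-user rule can be applied to each record separately, so $\mathrm{Risk}_R\le\mathrm{Risk}_M$.

**Thresholds.** For $L\ge2$, let $H_L(\ell)$ be the maximum, over $L$-couplings of length $\ell$, of the average of $H(Y_a,Y_b)$ over $a\ne b$. The couplings form a polytope. By concavity of entropy, some maximizer is invariant under permutations of $Y_1,\dots,Y_L$.

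Restricting a coupling to an interval of epochs gives a coupling. Hence $H_L$ is subadditive, and $H_L(\ell)/\ell$ converges to its infimum. Set $\theta_1=0$ and
$$\theta_L=2h-\inf_\ell\frac{H_L(\ell)}{\ell},\qquad \kappa(\theta)=\sup\{L:\theta_L\le\theta\}.$$
Since $I(Y_a;Y_b)=2H(\mu_\ell)-H(Y_a,Y_b)$, the number $\theta_L$ is the least pairwise mutual information per epoch that $L$ valid records can have. Averaging over subsets of records shows that $\theta_L\le\theta_{L+1}$.

For independent epochs, repeating a coupling gives $H_L(\ell)=\ell H_L(1)$. In that case $\theta_L$ is the value of a finite convex program.

**Tools.** Split $J$ objects into $L$ groups as evenly as possible, and let $\tau(J,L)$ be the fraction of pairs that lie in a common group. Then $\tau(J,L)\le1/L$, and $\tau(J,L)\to1/L$ as $J\to\infty$. Put $\tau(\infty,L)=1/L$ and $\tau(J,\infty)=0$. We use three standard facts.

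- *Turán's theorem* [14]. If a graph on $J$ vertices has no clique of size $L+1$, then at least a fraction $\tau(J,L)$ of its pairs are non-adjacent.
- *Types* [10]. At most $(m+1)^{|A|}e^{mx}$ words in $A^m$ have empirical entropy at most $x$.
- *Ergodic theory* [15]. A stationary ergodic process and its output through a memoryless channel are jointly ergodic. For a stationary ergodic process on a finite alphabet, symbol frequencies converge to their probabilities. Moreover, if $p_m$ is the probability of the observed prefix of length $m$, then $-\frac1m\log p_m$ converges to the entropy rate (the Shannon–McMillan–Breiman theorem, or SMB).

## 4 Random-user Lower Bounds

In this section we construct one attack that works against every implementation. It flags pairs of records that are jointly too compressible. Records of different users are rarely flagged, while many records of one user must contain a flagged pair.

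**Lemma 1.** *Let $L\ge1$ and $0\le\theta<\theta_{L+1}$. There are $\epsilon>0$ and symmetric relations $\sim$ on the sets $\mathcal T^r$ with the following properties.*

*(a) For large $r$, records $Y,Y'$ of different users satisfy $\mathbb P(Y\sim Y')\le e^{-(\theta+\epsilon)r}$.*

*(b) Fix a finite $J$. With probability $1-o(1)$, uniformly over implementations, every $L+1$ of a user's $J$ records include two that are related by $\sim$.*

*Proof.* Choose $\epsilon>0$ and $\ell$ such that
$$H_{L+1}(\ell)/\ell<\beta:=2h-\theta-4\epsilon .$$
Let $m=\lfloor r/\ell\rfloor$. The *block type* of a tuple of sequences is the joint empirical distribution of their first $m$ blocks of length $\ell$. Declare $y\sim y'$ if both $\mu_r(y)$ and $\mu_r(y')$ are at most $e^{-(h-\epsilon)r}$, and the block type of $(y,y')$ has entropy at most $\beta\ell$.

For large $r$, the number of related pairs is at most
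$$(m+1)^{|\mathcal T|^{2\ell}}\,e^{m\ell\beta}\,|\mathcal T|^{2\ell}\le e^{(\beta+\epsilon)r}.$$
Each has probability at most $e^{-2(h-\epsilon)r}$ under $\mu_r\otimes\mu_r$. This proves (a).

For (b), we first claim that there is $\delta>0$ with the following property. If a distribution on $\mathcal R^\ell\times(\mathcal T^\ell)^{L+1}$ satisfies the linear equations defining a coupling to within $\delta$, then its average pair entropy is less than $\beta\ell$. Otherwise, compactness and continuity would give an exact coupling with average pair entropy at least $\beta\ell>H_{L+1}(\ell)$.

Call site $a$ *typical* if $\mu_r(Y_a)\le e^{-(h-\epsilon)r}$ and the block type of $(X,Y_a)$ is within $\delta$ of $\nu_\ell$ in every entry. The probability of this event depends only on $\nu_r$. It tends to one by the ergodic theorem and SMB.

Suppose that all $J$ sites are typical, and take any $L+1$ of them. The claim applies to the joint block type of $X$ and their records. Thus some pair of these records has a block type of entropy less than $\beta\ell$, and this pair is related. ∎

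**Corollary 1.** *If $r\to\infty$ and $\limsup(\log n)/r<\theta_{L+1}$, then $\liminf\mathrm{Risk}_R\ge\tau(J,L)$.*

*Proof.* Apply Lemma 1 with $\theta=\limsup(\log n)/r$. The attacker outputs the first $i$ with $W_i\sim O$, if there is one. By (a),
$$\mathrm{Acc}_R(a,b)\ge\mathbb P(Y_a\sim Y_b)-ne^{-(\theta+\epsilon)r}=\mathbb P(Y_a\sim Y_b)-o(1).$$

Let $J$ be finite, and join two sites when the user's records there are *not* related. By (b), this graph has no clique of size $L+1$ with probability $1-o(1)$. By Turán's theorem, the average of $\mathbb P(Y_a\sim Y_b)$ over pairs is therefore at least $\tau(J,L)-o(1)$.

For $J=\infty$, restrict to finitely many sites and then let their number grow. ∎

## 5 Matching Model Upper Bounds

We now show that slots attain this bound, even against an attacker who sees the whole population. The first step bounds the accuracy when most of the joint law of two records is dominated by a product.

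**Lemma 2.** *Suppose that the users' pairs of records are independent with common law $Q$, whose marginals are $\mu'$ and $\mu$. Suppose that $Q=Q_0+Q_1$ for nonnegative measures, where $Q_0$ has mass at most $\alpha$ and $Q_1\le\Lambda\,\mu'\otimes\mu$ for some $\Lambda\ge1$. Then*
$$\mathrm{Acc}_R\le\alpha+\frac{\Lambda}{n},\qquad \mathrm{Acc}_M\le\alpha+6\sqrt{\frac{\Lambda}{n}} .$$

*Proof.* It suffices to consider deterministic rules. Mark each user as *exposed* or *hidden* according to the component $Q_0$ or $Q_1$ from which the pair is drawn. Exposed users contribute at most $\alpha$ to either accuracy.

In the random-user setting, the probability that the user is hidden and a rule $\varphi$ is correct is at most
$$\frac{\Lambda}{n}\sum_{i}\sum_{w,o}\mu'^{\otimes n}(w)\,\mu(o)\,\mathbb 1\{\varphi(w,o)=i\}=\frac{\Lambda}{n}.$$

In the matching setting, let position $j$ hold the record $O_j$ of user $\pi(j)$. Let $C$ count the positions whose user is hidden and correctly guessed. Fix a set $B$ of $t$ positions. Consider a modified experiment in which the pairs $(W_{\pi(j)},O_j)$ with $j\in B$ are drawn from $\mu'\otimes\mu$.

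The probability that all of $B$ is counted in $C$ is at most $\Lambda^t$ times the probability that all guesses on $B$ are correct in the modified experiment. There, given the data and the values of $\pi$ outside $B$, all $t!$ completions of $\pi$ are equally likely. Hence
$$\mathbb P(C\ge t)\le\binom nt\frac{\Lambda^t}{t!}\le\Big(\frac{e^2n\Lambda}{t^2}\Big)^t .$$
This is at most $4^{-t}$ when $t\ge2e\sqrt{n\Lambda}$. Summing over $t\ge1$ gives $\mathbb EC\le2e\sqrt{n\Lambda}+\frac13\le6\sqrt{n\Lambda}$. ∎

**Definition 2 (Slot implementation).** Each user samples an $L$-coupling of length $r$, whose records are the slots. Independently, the user draws a secret assignment of sites to slots. This assignment is uniform among the balanced ones if $J<\infty$, and independent and uniform across sites if $J=\infty$. Each site receives the record in its slot.

This is a valid implementation, and two given sites share a slot with probability $\tau(J,L)$.

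**Lemma 3.** *If $r\to\infty$ and $(\log n)/r\to\theta>\theta_L$, then $\limsup\mathrm{Risk}_M\le\tau(J,L)$.*

*Proof.* The case $L=1$ is trivial. Put $\epsilon=(\theta-\theta_L)/6$, and let $h_X$ be the entropy rate of $X$. Choose $\ell$ with $H(X^{1:\ell})-\ell h_X\le\epsilon\ell$, and take a symmetric coupling attaining $H_L(\ell)$.

Apply this coupling independently to each block $B_j$ of $\ell$ rows, using its conditional law given the rows. Given $X$, every slot then has law $\bigotimes_sX^s$. Truncation to $r$ epochs therefore gives an $L$-coupling.

Let $Z_j$ be the $j$-th block of the pair $(Y_1,Y_2)$. The process $Z$ is stationary and ergodic. Since $Z_{<j}$ is generated from $B_{<j}$ with independent randomness,
$$H(Z_j\mid Z_{<j})\ge H(Z_j\mid B_{<j})\ge H(Z_j)-I(B_j;B_{<j})\ge H_L(\ell)-\epsilon\ell .$$
The second step is data processing, and the third uses $H(B_j\mid B_{<j})\ge\ell h_X$. Thus the pair has entropy rate at least $2h-\theta_L-\epsilon$ per epoch.

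Let $Q^*$ be the law of two distinct slots over $r$ epochs. By SMB, with probability $1-o(1)$,
$$Q^*(Y_1,Y_2)\le e^{-(2h-\theta_L-2\epsilon)r}\quad\text{and}\quad\mu_r(Y_1),\ \mu_r(Y_2)\ge e^{-(h+\epsilon)r}.$$
On this event, the density of $Q^*$ with respect to $\mu_r\otimes\mu_r$ is at most $\Lambda=e^{(\theta-2\epsilon)r}=o(n)$.

Use the slot implementation, and let $Q_0$ cover the cases where the two sites share a slot or this event fails. Lemma 2 with $\alpha=\tau(J,L)+o(1)$ gives the claim. ∎

### 5.1 The optimal risk

**Theorem 1.** *Let $\theta>0$ differ from every $\theta_L$. If $r\to\infty$ and $(\log n)/r\to\theta$, then*
$$\lim\mathrm{Risk}_R=\lim\mathrm{Risk}_M=\tau\big(J,\kappa(\theta)\big).$$
*In particular, for $J=\infty$ the limit is $1/\kappa(\theta)$.*

*Proof.* If $L=\kappa(\theta)$ is finite, then $\theta_L<\theta<\theta_{L+1}$, so Corollary 1 and Lemma 3 both apply. If $\kappa(\theta)=\infty$, then Lemma 3 applies to every $L$. ∎

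For independent epochs there is also a guarantee that never expires.

**Corollary 2.** *Suppose that epochs are independent and $X^1$ is not constant. Then $\kappa_0=\kappa(0)$ is finite, and it is the largest number of pairwise independent records in a coupling of length one. There is an implementation with*
$$\mathrm{Acc}_R(a,b)\le\tau(J,\kappa_0)+1/n\qquad\text{for all }n,\ r\text{ and }a\ne b .$$
*Conversely, for every $n$ we have $\liminf_{r\to\infty}\mathrm{Risk}_R\ge\tau(J,\kappa_0)$.*

*Proof.* We have $\theta_L=0$ exactly when some $L$-coupling of length one is pairwise independent. For such a coupling and any $f:\mathcal T\to\mathbb R$,
$$L\operatorname{Var}f(Y_1)=\operatorname{Var}\sum_af(Y_a)\ge L^2\operatorname{Var}\mathbb E[f(Y_1)\mid X^1].$$
The last variance is positive for some $f$, so $L$ is bounded.

Repeat a pairwise independent $\kappa_0$-coupling in every epoch, use slots, and apply Lemma 2 with $\Lambda=1$. The converse is Corollary 1. ∎

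## 6 Relation to Other Design Constraints

We next vary the rules imposed on the designer, and then compare the optimum with independent sampling.

### 6.1 Online implementations

When epochs are dependent, the construction in Lemma 3 looks a bounded number of epochs ahead. This suits a database release but not a browser. Call a coupling *online* if, for every $s$, the row $X^{s+1}$ is conditionally independent of all outputs up to epoch $s$, given $X^{1:s}$. Equivalently, the outputs of each epoch can be sampled from the rows seen so far and the earlier outputs.

**Theorem 2.** *Let $X$ be an irreducible aperiodic Markov chain. Theorem 1 remains true when both the implementations and the couplings defining $\theta_L$ are required to be online.*

*Proof.* Let $K$ be the transition matrix. A coupling $Q$ of length $\ell$ is online exactly when
$$Q(z,\ X^{s+1}=x')=Q(z)\,K(x,x')\tag{1}$$
for every $s<\ell$, every $x'$, and every history $z$ of rows and outputs up to epoch $s$, where $x$ is the last row in $z$.

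These equations are linear. They are preserved by permuting records, dropping records, and restricting to an interval of epochs. The properties of $H_L$ in Section 3 therefore persist. The construction in Lemma 3 is online whenever its block coupling is, so the upper bound persists too.

In Lemma 1, include (1) among the defining equations. It remains to check that the block type of $X$ and any $L+1$ records of an online implementation nearly satisfies (1). The error is the average over blocks $j\le m$ of
$$\mathbb 1\{\text{block }j\text{ begins with }z\}\,\big(\mathbb 1\{\text{its next row is }x'\}-K(x,x')\big).$$
These are martingale differences bounded by one, so their average has second moment at most $1/m$. A union bound over the finitely many equations and sets of sites finishes the proof. ∎

### 6.2 Utility constraints

A designer may be willing to change what a site sees, provided that it stays useful. Assume independent epochs and fix a score $v:\mathcal R\times\mathcal T\to[0,1]$. A *mechanism* is an arbitrary channel from $X^{1:r}$ to $(Y_1,\dots,Y_J)$, run independently by each user. Site $a$ obtains utility
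$$V_a=\frac1r\sum_{s=1}^r v(X^s,Y_a^s).$$

Fix $u\le\mathbb E\max_ov(X^1,o)$. A sequence of mechanisms is *$u$-useful* if $\sup_a\mathbb P(V_a<u')\to0$ for every $u'<u$. Define $\theta_1(u)=0$ and
$$\theta_L(u)=\sup_{u'<u}\ \inf\ \frac1\ell\max_{a\ne b}I(Y_a;Y_b).$$
The infimum is over all lengths $\ell$ and all mechanisms with $L$ outputs such that $\mathbb EV_a\ge u'$ for every $a$. Let $\kappa_u(\theta)=\sup\{L:\theta_L(u)\le\theta\}$.

**Theorem 3.** *Let $r\to\infty$ and $(\log n)/r\to\theta>0$, where $\theta$ differs from every $\theta_L(u)$. Every $u$-useful sequence satisfies*
$$\liminf\ \sup_{a\ne b}\mathrm{Acc}_R(a,b)\ge\tau(J,\kappa_u(\theta)),$$
*and for some $u$-useful sequence $\sup_{a\ne b}\mathrm{Acc}_M(a,b)$ converges to this value.*

*Proof.* For the lower bound we may assume that $J$ and $L=\kappa_u(\theta)$ are finite. Let $Q_{ab}$ be the law of $(Y_a,Y_b)$, with marginals $Q_a$ and $Q_b$. Flag a pair of records at sites $a,b$ if $Q_{ab}>nr\,Q_a\otimes Q_b$ at that pair. Records of different users are flagged with probability at most $1/(nr)$. Hence $\mathrm{Acc}_R(a,b)$ is at least the probability that $(Y_a,Y_b)$ is flagged, minus $1/r$.

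Suppose that along a subsequence all accuracies are at most $\tau(J,L)-\eta$, with $\eta>0$. By Turán's theorem, with probability at least $\eta-1/r$, some $L+1$ records of a user are pairwise unflagged. Fix $u'<u''<u$. For large $r$ in the subsequence, there is then a set of $L+1$ sites for which the event
$$E=\{\text{their records are pairwise unflagged and all have utility at least }u''\}$$
has probability at least a constant $\gamma>0$.

Let $(\tilde X,\tilde Y_1,\dots,\tilde Y_{L+1})$ have the conditional law given $E$. Each pair of records has a law bounded by $nr/\gamma$ times a product of probability measures. Mutual information is the least divergence from such a product, so
$$I(\tilde Y_a;\tilde Y_b)\le\log(nr/\gamma)=(\theta+o(1))r .$$

The law of $\tilde X$ has divergence at most $\log(1/\gamma)$ from the prior. Marton's inequality [16] states that a law at divergence $D$ from a product measure on $r$ coordinates can be coupled with it so that the expected fraction of differing coordinates is at most $\sqrt{D/r}$.

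Given the true rows, sample $\tilde X$ through this coupling, and then sample the $\tilde Y_a$ given $\tilde X$. This mechanism has the mutual informations above. Its expected utilities are at least $u''-o(1)\ge u'$. Since $u'<u$ was arbitrary, $\theta_{L+1}(u)\le\theta$, which is a contradiction.

For the upper bound, let $L\ge2$, $\theta_L(u)<\theta'<\theta$ and $u'<u$. Choose a mechanism with $L$ outputs, expected utilities at least $u'$, and pairwise information below $\theta'$ per epoch. Repeat it on consecutive blocks, fill any remaining epochs with a fixed topic, and use its outputs as slots.

By the law of large numbers, with probability $1-o(1)$ all utilities are at least $u'-o(1)$, and each pair of slots has density at most $e^{\theta'r}$ with respect to the product of its marginals. The law of a slot is at most $L$ times the law of a site's record. Lemma 2 thus applies with $\alpha=\tau(J,L)+o(1)$ and $\Lambda=L^2e^{\theta'r}=o(n)$.

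Take $L=\kappa_u(\theta)$ and let $u'\uparrow u$ sufficiently slowly. If $\kappa_u(\theta)=\infty$, let $L$ grow slowly as well. If $\kappa_u(\theta)=1$, any useful sequence will do. ∎

### 6.3 Independent sampling

For independent epochs, let $\theta_{\rm ind}$ be the mutual information between two independent samples from one random row. Under independent sampling, the risk tends to one for $\theta<\theta_{\rm ind}$ and to zero for $\theta>\theta_{\rm ind}$, by [5] and Lemma 2. The optimal risk vanishes above $\theta_\infty=\sup_L\theta_L\le\theta_{\rm ind}$.

One might expect these two thresholds to agree, because infinitely many sites leave no room for negative correlation. They can be far apart.

**Proposition 1.** *For every odd prime $q$, there is a prior on $q^2$ topics with*
$$\theta_{\rm ind}\ge\frac{(1-1/q)^4}{32}\qquad\text{and}\qquad\theta_\infty\le\frac{\log q}{q}.$$

*Proof.* Let $\mathcal T=\mathbb F_q^2$, and let $D$ contain half of the $q+1$ directions. Draw a uniform line $\lambda$ with direction in $D$. The row is the equal mixture of the uniform laws on $\lambda$ and on $\mathcal T$. A single sample is then uniform on $\mathcal T$.

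Consider the event that two samples are distinct and span a direction in $D$. Under independent sampling, its probability exceeds its value for independent uniform points by
$$\tfrac14\Big[(1-\tfrac1q)-\tfrac12(1-\tfrac1{q^2})\Big]=\tfrac18(1-\tfrac1q)^2 .$$
Pinsker's inequality gives the first bound.

For the second bound, let the user draw an independent *decoy* line $\lambda'$, uniformly among the lines with direction outside $D$. Every site samples independently from the equal mixture of the uniform laws on $\lambda$ and $\lambda'$. Averaging over $\lambda'$ recovers the row, so this is a coupling for any number of sites.

Two samples are now independent uniform points with probability $1/2$. Otherwise they are drawn from a common line that is uniform among all lines. Their law is constant on the diagonal and constant off it, and they coincide with probability $c=\frac1{2q}+\frac1{2q^2}\le\frac1q$. Their mutual information is therefore at most $c\log(cq^2)\le(\log q)/q$. ∎

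For this prior, drawing the noise from a decoy profile multiplies the number of epochs with vanishing risk by $\Omega(q/\log q)$.

## 7 Case Study: The Topics API

In each epoch the user has a top set $S$ of $k$ out of $N$ topics, where $2\le k<N$. With noise level $p$, the row gives probability
$$q_{\rm in}=\frac{1-p}{k}+\frac pN\ \text{ to each topic in }S,\qquad q_{\rm out}=\frac pN\ \text{ to each other topic}.$$
We take top sets to be independent and identically distributed across epochs. We call the prior *uniform* if $S$ is a uniform $k$-subset.

**Lemma 4.** *For the uniform prior there is a $k$-coupling of length one whose records are mutually independent.*

*Proof.* Draw independent uniform topics $T_1,\dots,T_k$, and let $S$ be a uniform $k$-set containing them. The joint law is invariant under relabeling of topics. Hence $S$ is uniform, and given $S$, each $T_j$ is uniform on $S$. Finally, replace each $T_j$ by a fresh uniform topic, independently with probability $p$. ∎

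Given $S$, the browser can run this coupling by drawing the pattern of coincidences among $k$ uniform topics and filling it with random distinct members of $S$. When $N\gg k^2$, this usually amounts to shuffling the top set. Each site keeps one position in the shuffled list for all epochs.

### 7.1 The thresholds

Let $g$ be the piecewise linear function with $g(j)=j(j-1)$ at the nonnegative integers, and put
$$c_L=\frac{k\,g(Lq_{\rm in})+(N-k)\,g(Lq_{\rm out})}{L(L-1)} .$$
Let $d_+(c\,\|\,b)$ be the divergence between Bernoulli laws with means $c$ and $b$ if $c\ge b$, and zero otherwise.

**Theorem 4.** *For every distribution of top sets and every $L\ge2$,*
$$\theta_L\ge d_+\Big(c_L\,\Big\|\,\sum_o\mu_1(o)^2\Big).$$
*For the uniform prior equality holds, so that $\theta_L=d_+(c_L\,\|\,1/N)$.*

*Proof.* Take a symmetric optimal coupling, and let $n_o$ count the records equal to $o$. Since $g$ is convex,
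$$\mathbb E[n_o(n_o-1)\mid S]\ge g(LX^1(o)).$$
Summing over $o$ gives $\mathbb P(Y_1=Y_2)\ge c_L$. Data processing through the event $\{Y_1=Y_2\}$ gives the lower bound.

For equality we use systematic sampling [17]. Partition $[0,L)$ into intervals of lengths $LX^1(o)$, in uniformly random order. Read off the topics at $U,U+1,\dots,U+L-1$, where $U$ is uniform on $[0,1)$, and assign them to the records in uniformly random order. Each record has the correct conditional law. Each $n_o$ is the floor or ceiling of $LX^1(o)$, so the collision probability is exactly $c_L$.

If $c_L<1/N$, mix this coupling with the one in which all records are equal, to make the collision probability $1/N$. Under the uniform prior, the law of $(Y_1,Y_2)$ is invariant under relabeling. It is thus constant on the diagonal and constant off it, and its mutual information is $d_+(c_L\,\|\,1/N)$. ∎

For the uniform prior and the parameters $N=350$, $k=5$, $p=0.05$ of [1], we obtain the following values.

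| $L$ | $\le5$ | 6 | 7 | 8 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\theta_L$ (nats per epoch) | 0 | 0.088 | 0.188 | 0.238 | 0.264 | 0.427 | 0.589 |

Here $\theta_\infty=\theta_{\rm ind}$. As $\theta$ falls below this value, the risk of independent sampling jumps from zero to one. The optimal risk for $J=\infty$ instead climbs through $\dots,\frac17,\frac16,\frac15$ and stops.

To check the figure in the introduction, let $n=10^7$ and $r=104$, and flag records that agree in at least nine epochs. Under independent sampling, a user's records agree in each epoch with probability about $0.1808$. The Chernoff bound gives a miss probability below $0.01$. Some other user is flagged with probability at most $10^7(104/350)^9/9!<0.001$.

The value $1/k$ is not confined to the uniform prior. For any prior, shuffling the top set and adding noise shows that $\theta_k\le I(T;T')$, where $T,T'$ are two distinct random members of $S$. For $J=\infty$, the optimal limiting risk is therefore exactly $1/k$ whenever
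$$I(T;T')<\theta<d_+\Big(c_{k+1}\,\Big\|\,\sum_o\mu_1(o)^2\Big).$$

### 7.2 Coalitions

Suppose that $t$ sites have already linked their records, so that $W_i$ consists of $t$ records, and that they attack one further site. We take $J=\infty$ and define the risk through the worst choice of these $t+1$ sites.

**Theorem 5.** *Assume the uniform prior and $c_{k+1}>1/N$. Fix $t$, and let $n,r\to\infty$ with $\limsup(\log n)/r<\theta_{k+1}$. In both attack settings the optimal risk converges to $1-m_t$, where*
$$m_t=\max\Big\{\sum_{j=1}^kw_j(1-w_j)^t:\ w_j\ge0,\ \sum_jw_j=1\Big\}.$$

*Proof.* Use Lemma 4 in each epoch, and assign sites to slots independently with a maximizing law $w$. With probability $m_t$, no member of the coalition has the target's slot. Given such an assignment, the target's record is independent of $W_i$. Lemma 2 with $\alpha=1-m_t$ and $\Lambda=1$ gives the upper bound.

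For the lower bound, apply Lemma 1 with $L=k$. The attacker outputs the first user who has a record related to $O$. False matches have probability $o(1)$.

Fix $J'>t$ sites, and let $G$ be the graph of unrelated pairs among the user's records at these sites. Choose the target and the coalition at random among them. Given $G$, the attacker misses the user with probability at most
$$\frac1{J'}\sum_a\Big(\frac{\deg_G(a)}{J'-1}\Big)^t .$$

With probability $1-o(1)$, the graph $G$ has no clique of size $k+1$. By a theorem of Erdős [18], there is then a $k$-partite graph on the same vertices in which every vertex has at least its degree in $G$. If its parts have sizes $w_jJ'$, a vertex in part $j$ has degree at most $(1-w_j)J'$. The miss probability is thus at most $(J'/(J'-1))^tm_t+o(1)$. Let $J'\to\infty$. ∎

For large coalitions, equal slots are far from optimal. They protect a fraction $(1-1/k)^t$ of users. Giving $k-1$ slots weight $1/(t+1)$ each protects at least $(k-1)/(e(t+1))$. For $k=5$ and $t=20$, these fractions are about 1.2% and 7%.

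### 7.3 Short horizons and codes

Let $A_k(r,d)$ be the largest size of a code in $[k]^r$ with minimum Hamming distance at least $d$.

**Theorem 6.** *Assume the uniform prior and $p=0$. For an integer $1\le c\le r$, put $A=A_k(r,r-c+1)$. Then*
$$\tau(J,A)-n\,\mathbb P\big(\mathrm{Bin}(r,k/N)\ge c\big)\le\mathrm{Risk}_R\le\mathrm{Risk}_M\le\tau(J,A)+6\sqrt{N^{c-1}/n}.$$
*The lower bound holds for every mechanism that returns only topics from the current top set. In particular, if $r$ and $k$ are fixed, $J=\infty$ and $N^{c-1}\ll n\ll N^c$, both risks converge to $1/A$.*

*Proof.* Flag two records if they agree in at least $c$ epochs. Another user's record can agree with $O$ in epoch $s$ only if $O^s$ lies in that user's top set. Such a record is therefore flagged with probability at most $\mathbb P(\mathrm{Bin}(r,k/N)\ge c)$.

Given the top sets, one user's records are words in $S^1\times\dots\times S^r\cong[k]^r$. Pairwise unflagged records form a code of distance at least $r-c+1$, so there are at most $A$ of them. Turán's theorem gives the lower bound, as in Corollary 1.

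For the upper bound, take an optimal code and draw $T_1^s,\dots,T_k^s$ in each epoch by Lemma 4. Give each codeword $z$ the slot $(T^s_{z_s})_{s\le r}$. Distinct codewords agree in at most $c-1$ places, so the law of their slots is at most $N^{c-1}\mu_r\otimes\mu_r$. Apply Lemma 2. ∎

The same two bounds evaluate independent sampling in this regime. The number of agreements is then $\mathrm{Bin}(r,1/k)$, and a pair with $j$ agreements has density at most $N^j$. Its accuracy therefore tends to $\mathbb P(\mathrm{Bin}(r,1/k)\ge c)$, which is the reciprocal of the Gilbert–Varshamov lower bound on $A$.

Thus the gain from coupling is exactly the factor by which optimal codes beat that bound. For $k=5$, $r=6$ and $c=3$, the doubly extended Reed–Solomon code meets the Singleton bound and gives $A=125$. The limiting risk falls from 9.9% to 0.8%.

Theorem 6 also applies to long horizons. Among any $k+1$ words in $[k]^r$, two agree in at least $c=\lceil r/\binom{k+1}2\rceil$ places, so $A\le k$ for this $c$. If $N>k^2(k+1)/2$, the binomial tail decays exponentially in $r$. For $J=\infty$, no mechanism that returns only true top topics can then have long-run risk below $1/k$, whatever distribution it shows to each site.

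## 8 Discussion and Limitations

We have shown that the dependence between sites is a design parameter with no cost in any site's utility, and we have determined how far it can lower re-identification risk.

**Scope of the guarantee.** We minimize expected accuracy for the worst pair or coalition of sites at a given horizon. Sites that share a slot link the user sooner than they would under independent sampling, so the best number of slots depends on the horizon. As in [1], the upper bounds assume that the attacker has no side information. Coupling does not affect an attacker who knows $\mathbf P$ and sees one site's records.

**Theoretical limitations.** Theorems 1–3 do not cover rates equal to a threshold. For dependent epochs and for utility constraints, the thresholds are defined through limits over block lengths, and we have no closed form for them. Theorem 2 requires Markov rows, and Theorem 3 requires independent epochs.

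**Limitations of the Topics study.** Our numerical values are calculations for the uniform prior and have not been tested on browsing data. Real profiles are skewed and show stability over time [3]. Theorem 1 allows persistence that eventually fades, although convergence may then be slow. It excludes permanent differences between users, which a single site could learn from its own records under any coupling.
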